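# Provable Learning-Based Sparse Recovery Without Ground Truth or a Known Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based algorithms for sparse recovery are trained on past problems. We study the case where those problems have no ground truth, have too few observations to be solved individually, and are sparse only in an unknown dictionary. We prove that training is still possible in polynomial time.

Suppose the signals lie in the unit ball of $\mathbb R^d$ and are combinations of $N$ unknown unit-norm atoms with $\ell_1$ weight at most $R$. Suppose also that the designs are isotropic with bounded fourth moments and that the noise has bounded variance. Fix $\gamma\in(0,1]$ and put $\Lambda=\log(2NR/(\varepsilon\delta))$. The learned algorithm recovers a new signal to squared error $\varepsilon$, with probability $1-\delta$, from $O((R/\varepsilon)^{4+\gamma}\Lambda)$ observations. Training uses polynomially many problems with $O((R/\varepsilon)^{4+\gamma}\Lambda^2)$ observations each. Neither sample size depends on $d$. The atoms may be arbitrarily coherent, and the coefficients may be arbitrarily dependent. The result extends to convex losses whose stochastic gradients have bounded mean and covariance.

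## 1 Introduction

A parameter $\beta^*\in\mathbb R^d$ can be estimated from far fewer than $d$ observations if it is a short combination of known atoms. In imaging and in multi-task regression, the right atoms are often unknown, but similar problems occur many times. One would like to learn a recovery algorithm from those past problems.

Chen, Sun & Song (2022) gave a theory of this approach for `PLISA`, an unrolled path-following method with learned entry-wise regularization. They also proposed training on held-out observations when ground truth is unavailable. Their analysis leaves three gaps:

- The sparsifying basis is given in advance.
- Training is assumed to return a global minimizer of a nonconvex loss.
- The unsupervised bound contains the squared norm of a held-out gradient. For isotropic linear regression with $n_2$ held-out observations and noise variance $\sigma^2$, this term has mean $\sigma^2d/n_2$.

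Closing these gaps together runs into a circularity. The shared structure is naturally learned from solved problems, but no problem can be solved until that structure is known. This raises two questions.

1. **Recovery:** Can an algorithm trained only on short, unsolved problems compete with one that is given the best dictionary?
2. **Training:** Can it be found in polynomial time, without a generative model for the coefficients?

We answer both positively, up to a polynomial loss in the sample size.

**1. Polynomial-time training without labels.** For unit-norm signals that are $s$-sparse in an unknown dictionary with sparse eigenvalues bounded below, $s^{2+\gamma}\,\mathrm{polylog}(N)$ observations per problem give any constant accuracy. Without training, $\Omega(d)$ observations are necessary. To our knowledge, this is the first polynomial-time guarantee with polylogarithmic dependence on $N$ for arbitrary coefficient distributions.

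**2. General setting.** The guarantees are oracle inequalities with leading constant one, so exact sparsity is not required. Under second-moment conditions on the gradients, they cover regression, classification and precision matrix estimation.

**3. A denoising theorem for arbitrary distributions.** For every distribution on the unit ball, we learn from noisy copies alone a denoiser whose output has norm at most one and is accurate in any fixed direction. This theorem does not mention a dictionary. A union bound then makes the denoiser accurate on the unknown atoms, which never have to be identified.

## 2 Learning to Solve Sparse Estimation Problems in an Unknown Dictionary

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\mathbb B$ is the unit ball of $\mathbb R^d$. For a dictionary $A=\{a_1,\dots,a_N\}\subset\mathbb B$ and a radius $R\ge1$, write
$$\mathcal C_A=\Big\{\sum_{k=1}^N c_ka_k:\ \|c\|_1\le R\Big\}.$$
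Entry-wise $\ell_1$ regularization corresponds to atoms that are rescaled coordinate vectors.

### 2.1 The classic algorithm

Let $g_1,\dots,g_{n_0}$ be independent noisy copies of a vector $G\in\mathbb B$. Their average is accurate in each fixed direction, but its total error can be of order $\sqrt{d/n_0}$. Given a finite set $D\subset\mathbb B$ of relevant directions, one can estimate only those directions and return the shortest consistent vector.

**Algorithm 1: $\mathrm{Den}_D(w;g_1,\dots,g_{n_0})$.** The tolerance $\lambda$ and the number of groups $B$ are fixed. The input $w\in\mathbb B$ is one extra direction.

1. Split the $g_i$ into $B$ equal groups. For each $u\in D\cup\{w\}$, let $\nu_u$ be the median of the group means of $\langle u,g_i\rangle$.
2. Compute $\widehat G=\arg\min\{\|b\|:\ |\langle u,b\rangle-\nu_u|\le\lambda\ \text{ for all }u\in D\cup\{w\}\}$.
3. Return $\widehat G$, or return $0$ if the program is infeasible or $\|\widehat G\|>1$.

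Step 2 is the dual of a Lasso problem. When it is feasible, $\widehat G=\sum_uc_uu$, where $c$ minimizes $\frac12\|\sum_uc_uu\|^2-\sum_uc_u\nu_u+\lambda\|c\|_1$.

### 2.2 Architecture

For linear regression we use Algorithm 1 with a learned $D$. For a general loss $\ell(Z,\beta)$, we unroll projected gradient descent and place one denoiser in each block. The learnable parameters are $D_1,\dots,D_T$.

**Algorithm 2: the unrolled network.** Set $b_1=0$. For $t=1,\dots,T$, take $n_0$ unused observations $Z_1,\dots,Z_{n_0}$ and compute
$$\widehat G_t=\mathrm{Den}_{D_t}\big(b_t;\nabla\ell(Z_1,b_t),\dots,\nabla\ell(Z_{n_0},b_t)\big),\qquad b_{t+1}=\mathrm{Proj}_{\mathbb B}\big(b_t-\widehat G_t/\sqrt T\big).$$
Return $\widehat\beta=\frac1T\sum_{t=1}^Tb_t$.

### 2.3 Learning-to-learn setting

A *problem* is a distribution of observations $Z$. Problems are drawn independently from an unknown distribution $\mathcal P$, and each is seen only through i.i.d. observations. The learner receives $m$ training problems and is evaluated on a new one. It never sees a true parameter or an atom.

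Probabilities include the training data, the learner's randomness, the new problem and its observations. For running times we count arithmetic operations and gradient evaluations. Symmetric eigendecomposition and convex quadratic programming are treated as exact polynomial-time primitives.

We fix $\gamma\in(0,1]$, and $O_\gamma$ hides constants that depend only on $\gamma$. For $\varepsilon,\delta\in(0,1)$, put
$$\Lambda=\log\frac{2NR}{\varepsilon\delta}.$$
The learner knows $N,R,\varepsilon,\delta$ and the variance bound $v$ defined below.

## 3 Recovery Guarantees

### 3.1 First main result: recovery without labels or a dictionary

**Theorem 3.1** (Linear regression). *Assume that every problem has the form $y=\langle x,\beta^*\rangle+\xi$, where $\beta^*\in\mathbb B$ and*
$$\mathbb E\,xx^\top=I,\qquad \sup_{\|u\|=1}\mathbb E\langle u,x\rangle^4\le\kappa,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi^2\mid x]\le\sigma^2 .$$
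*Put $v=\kappa+\sigma^2$. There is a training algorithm that uses*
$$m=d^2\Big(\frac{2NR}{\varepsilon\delta}\Big)^{O(1/\gamma)}\ \text{problems with}\ \ O_\gamma\big(v(R/\varepsilon)^{4+\gamma}\Lambda^2\big)\ \text{observations each},$$
*runs in time polynomial in $m$ and $v$, and outputs a set $D$ with the following property.*

*Let $\widehat\beta=\mathrm{Den}_D(0;y_1x_1,\dots,y_{n_0}x_{n_0})$, where $n_0=O_\gamma(v(R/\varepsilon)^{4+\gamma}\Lambda)$. For every fixed dictionary $A\subset\mathbb B$ of $N$ atoms, with probability at least $1-\delta$,*
$$\|\widehat\beta-\beta^*\|^2\le \mathrm{dist}(\beta^*,\mathcal C_A)^2+\varepsilon .$$

See Appendix B for the proof. The dictionary $A$ may be chosen with full knowledge of $\mathcal P$. The approximation term vanishes in the following cases.

*(i) Sparse signals in an unknown dictionary.* Suppose $\beta^*=Ac$ with $\|c\|_0\le s$ and $\|Ac\|^2\ge\rho_-\|c\|^2$, where $0<\rho_-\le1$. Then $R=\sqrt{s/\rho_-}$ is admissible. There can be $\binom Ns$ possible supports, yet training is polynomial in $N$ and $s$.

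*(ii) Unions of subspaces.* If $\beta^*$ lies in one of $N_0$ unknown subspaces of dimension $s$, take $N=N_0s$ and $R=\sqrt s$. No separation between the subspaces is needed.

*(iii) Mixed linear regression.* If $\beta^*$ takes $N$ values, take $R=1$. If these values are $\Delta$-separated, the choice $\varepsilon=\Delta^2/25$ also clusters the problems. Indeed, two successful estimates are within $2\Delta/5$ of each other exactly when their parameters agree.

### 3.2 General losses

**Assumption 3.1.** For every problem and every $b\in\mathbb B$, the mean gradient $G(b)=\mathbb E_Z\nabla\ell(Z,b)$ satisfies $\|G(b)\|\le1$. Moreover, $\mathrm{Cov}_Z(\nabla\ell(Z,b))\preceq vI$ for some $v\ge1$. Subgradients are allowed.

The assumption bounds the variance in each direction. A single stochastic gradient may therefore have norm of order $\sqrt{vd}$.

**Theorem 3.2** (General losses). *Under Assumption 3.1, Algorithm 2 with $T=\lceil4/\varepsilon^2\rceil$ can be trained from $m=d^2(2NR/(\varepsilon\delta))^{O(1/\gamma)}$ problems, in time polynomial in $m$ and $v$, so that the following holds.*

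*The network uses*
$$n=O_\gamma\big(v\,\varepsilon^{-2}(R/\varepsilon)^{4+\gamma}\Lambda\big)$$
*observations, and each training problem needs $n+O_\gamma(v(R/\varepsilon)^{4+\gamma}\Lambda^2)$. For every fixed dictionary $A\subset\mathbb B$ of $N$ atoms, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\langle G(b_t),b_t-\beta\rangle\le\varepsilon\qquad\text{for all }\beta\in\mathcal C_A\cap\mathbb B. \tag{1}$$
*On this event:*

*(a) If $L(b)=\mathbb E_Z\ell(Z,b)$ is convex with subgradient $G(b)$, then $L(\widehat\beta)\le\min_{\beta\in\mathcal C_A\cap\mathbb B}L(\beta)+\varepsilon$.*

*(b) If $\beta^*\in\mathcal C_A\cap\mathbb B$ and $\langle G(b),b-\beta^*\rangle\ge\rho\|b-\beta^*\|^2$ on $\mathbb B$ for some $\rho>0$, then $\|\widehat\beta-\beta^*\|^2\le\varepsilon/\rho$. This part does not require convexity.*

See Appendix B for the proof.

For logistic or hinge loss, Assumption 3.1 holds with $v=1$ whenever $\mathbb Exx^\top\preceq I$. The labels in $\{\pm1\}$ may have any distribution.

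For precision matrix estimation, work in the space of symmetric matrices with the Frobenius norm. Let $x\sim\mathcal N(0,(I+\beta^*)^{-1})$ with $\|\beta^*\|\le1/2$. The score-matching loss $\frac16\|(I+\beta)x\|^2-\frac13\mathrm{tr}\,\beta$ then satisfies Assumption 3.1 with $v=4$.

## 4 Training Analysis

### 4.1 Second main result: learning a denoiser from noisy copies

A *source* is a random hidden state that determines two vectors $G,w\in\mathbb B$. Conditionally on the state, it produces i.i.d. vectors $g_1,g_2,\dots$ with mean $G$ and covariance at most $vI$, where $v\ge1$. One *draw* reveals $w$ and finitely many of the $g_i$. The law of the state is arbitrary.

**Theorem 4.1** (Denoising). *Let $\alpha,p\in(0,1/2]$ and $\Lambda_0=\log\frac1{\alpha p}$. There is an algorithm that takes $m=d^2(\alpha p)^{-O(1/\gamma)}$ independent draws from any source, each with $O_\gamma(v\alpha^{-4-\gamma}\Lambda_0^2)$ vectors. In time polynomial in $m$ and $v$, it outputs a set $D$ of at most $(\alpha p)^{-O(1/\gamma)}$ unit vectors.*

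*On a new draw with $n_0=O_\gamma(v\alpha^{-4-\gamma}\Lambda_0)$ vectors, $\widehat G=\mathrm{Den}_D(w;g_1,\dots,g_{n_0})$ lies in $\mathbb B$ and satisfies:*

*(a) For every fixed $a\in\mathbb B$, $\ \mathbb P(|\langle a,G-\widehat G\rangle|>\alpha)\le p$.*

*(b) With probability at least $1-p$, both $|\langle w,G-\widehat G\rangle|\le\alpha$ and $\langle\widehat G,G-\widehat G\rangle\ge0$.*

See Appendix C for the proof. The sample sizes are polylogarithmic in $1/p$ and the running time is polynomial in $1/p$. This is what allows a union bound over $N$ unknown atoms.

Training adds one direction to $D$ at a time. If (a) fails, a small fraction of the residuals correlate with a common direction, and therefore with each other. The next lemma turns that correlation into a new atom without observing any residual exactly.

**Lemma 4.1** (Finding an atom). *Let $q\ge2$ be even, $\theta\in(0,1/16]$, $\zeta=\theta^q$ and $\tau^2=\theta^2/(1000q)$. Let $e\in\mathbb B$ be determined by a random hidden state. Suppose that each draw reveals $2q$ vectors which, given the state, are independent with mean $e$ and covariance at most $\tau^2I$.*

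*There is a procedure that uses $d^2\zeta^{-O(1)}$ draws and $\mathrm{poly}(d,1/\zeta)$ time, and returns a unit vector $u$. If $\mathbb E\langle e,e'\rangle^q\ge\zeta$ for an independent copy $e'$ of $e$, then with probability at least $\zeta/8$ the returned vector satisfies*
$$\mathbb P_e\big(|\langle u,e\rangle|>\theta/4\big)\ge\zeta^2 .$$

See Appendix D for the proof. It has two ingredients.

**A power step from a noisy start.** We contract the moment tensor $M=\mathbb E\,e^{\otimes q}$ with $q-1$ noisy copies of one residual. The noise in each copy may be much longer than the residual itself. The variance of the contraction nevertheless has a bound independent of $d$.

**Compression without low rank.** The order $q$ can be logarithmic in $N$, so $M$ cannot be stored, and it need not have low rank. However, the second-moment matrix of each $e^{\otimes l}$ has trace at most one. This suffices to approximate $M$ by a tensor train of polynomial size.

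**Algorithm 3: training one block.** The parameters are listed in Appendix A. Set $D_0=\emptyset$. For $j=0,\dots,J-1$:

1. On each fresh draw, compute $\widehat G=\mathrm{Den}_{D_j}$ from the first $n_0$ vectors.
2. Split the held-out vectors into $2q$ groups of size $\lceil v/\tau^2\rceil$, with means $\bar g_i$. Put $z_i=(\bar g_i-\widehat G)/2$. These are noisy copies of $e=(G-\widehat G)/2$.
3. Apply Lemma 4.1 to obtain $u_j$, and set $D_{j+1}=D_j\cup\{u_j\}$.

Return $D_j$ for an index $j$ drawn uniformly from $\{0,\dots,J-1\}$.

## 5 Lower Bounds

**Proposition 5.1.** *Consider linear regression with standard Gaussian designs and $R=1$.*

*(a) Let $n\le d$ and $m\le N$. For every learner, there is a noiseless problem distribution supported on $N$ unit vectors on which $\mathbb E\|\widehat\beta-\beta^*\|^2\ge(1-m/N)(1-n/d)$. This holds even if the learner sees the true training parameters.*

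*(b) Let $2\le N\le d$ and let the noise be $\mathcal N(0,1)$. There is a distribution supported on $N$ unit vectors for which $\mathbb P(\|\widehat\beta-\beta^*\|^2<1/2)\ge1/2$ requires $n\ge\log_2N-2$. This holds even if the distribution is known.*

See Appendix E for the proof. Thus, when $n\ll d$, the number of training problems must grow at least linearly in $N$. The logarithmic dependence of the test sample size on $N$ in Theorem 3.1 is optimal.

## 6 Related Work

**Learned algorithms.** Unrolling goes back to Gregor & LeCun (2010), and learned transformations of gradients appear in Andrychowicz et al. (2016). Generalization bounds such as those of Chen et al. (2022) and Le et al. (2026) do not supply an efficient training algorithm. Karan et al. (2024) prove a training guarantee for unrolled message passing, using clean signals from a product prior. Kelner et al. (2023) and Chandrasekaran et al. (2025) adapt features to an ill-conditioned design when the sparsifying basis is known.

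**Learning from short problems.** Our benchmark is essentially that of Maurer, Pontil & Romera-Paredes (2013), who prove better statistical rates for a nonconvex empirical risk minimizer. Gleichman & Eldar (2011) and Tachella et al. (2023) give conditions under which signal models are identifiable from measurements alone. Efficient algorithms are known for a single shared subspace (Tripuraneni et al., 2021).

For mixtures of $N$ regressions, Kong et al. (2020a) require some problems with about $\sqrt N$ observations. Kong et al. (2020b) reach logarithmic size at quasi-polynomial cost. Diakonikolas et al. (2025) obtain polynomial time with $N^c$ observations per problem for any fixed $c>0$, under certifiable moment conditions. Unlike us, they also allow adversarial batches. Theorem 3.1 gives polynomial time and $O(\log^2N)$ observations at constant accuracy.

**Techniques.** The recursive compression of moments is adapted from Liu & Li (2022), who cluster finite mixtures at polylogarithmic separation. Diakonikolas & Kane (2024) develop that method further, and its output is a tensor train (Oseledets, 2011). Those learning results use a bound on the number of components. We use a trace bound in its place, which allows arbitrary distributions.

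When clean signals are available, Hazan & Ma (2016) and Bhaskara & Tai (2019) learn improper dictionaries or encodings without a generative model. The latter work grows a dictionary from residuals and uses the fact that vectors correlated with one atom are correlated with each other. We use both ideas. High-order moments are used for dictionary learning by Barak et al. (2015). Algorithm 1 follows the median-of-means construction of Lugosi & Mendelson (2019), and the analysis of Algorithm 2 uses the regret bound of Zinkevich (2003).

## 7 Discussion

Under the stated moment conditions, a sparse recovery algorithm can be learned efficiently without ground truth, without a known dictionary, and without any training problem that is solvable on its own.

The result has several limits:

- With a known dictionary, Algorithm 1 needs only $O(v(R/\varepsilon)^2\log(2N/\delta))$ observations. We do not know whether polynomial-time training can match the exponent $2$.
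- We do not obtain exact recovery, and we do not improve the rate of `PLISA` in a known basis.
- Theorem 3.1 needs isotropic observations, so it does not cover a single fixed underdetermined measurement matrix.
- The training polynomial has high degree, and we make no claim of practical efficiency.

## A Definitions and Notation

**Parameters for Theorem 4.1.** Let $q$ be the smallest positive even integer with $q\ge\frac4\gamma\cdot\frac{\log(4/p)}{\log(1/\alpha)}$. Define
$$\theta=\frac{\alpha^2}{4}\Big(\frac p4\Big)^{2/q},\qquad \zeta=\theta^q,\qquad \tau^2=\frac{\theta^2}{1000q},\qquad \lambda=\frac\theta6,$$
$$h=\frac{\lambda^2\zeta^3}{8},\qquad J=\Big\lceil\frac4{hp}\Big\rceil,\qquad f=\frac{hp}8 .$$
Let $B$ be the smallest odd integer with $B\ge8\log((J+1)/f)$, and put $n_0=B\lceil4v/\lambda^2\rceil$.

The choice of $q$ gives $(p/4)^{2/q}\ge\alpha^{\gamma/2}$. Also, $\log(1/\zeta)=2q\log(2/\alpha)+2\log(4/p)$ and $\log(2/\alpha)\le2\log(1/\alpha)$. Hence
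$$\theta\le\tfrac1{16},\qquad \theta^{-2}\le16\alpha^{-4-\gamma},\qquad q\le\log(1/\zeta)=O(\Lambda_0/\gamma),\qquad J,\ 1/f\le\zeta^{-O(1)}. \tag{2}$$

**Contractions.** For a tensor $H$, let $H[z_1,\dots,z_k]$ denote its contraction in the first $k$ slots. Suppose the $z_i$ are independent and $\mathbb Ez_iz_i^\top\preceq cI$. Then $z_1\otimes\dots\otimes z_k$ has second-moment matrix at most $c^kI$, so
$$\mathbb E\|H[z_1,\dots,z_k]\|^2\le c^k\|H\|^2. \tag{3}$$

## B Recovery Analysis: Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Given the problem, $g=yx$ has mean $\beta^*$. For every unit vector $u$,
$$\mathbb E\langle u,g\rangle^2=\mathbb E\langle u,x\rangle^2\langle\beta^*,x\rangle^2+\mathbb E\langle u,x\rangle^2\xi^2\le\kappa+\sigma^2 .$$
The problems therefore form a source with $G=\beta^*$ and $w=0$. Apply Theorem 4.1 with $\alpha=\varepsilon/(2R)$ and $p=\delta/(N+1)$. Since $\Lambda_0=O(\Lambda)$, the resource bounds follow.

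Put $r=\beta^*-\widehat\beta$. With probability at least $1-\delta$, we have $\langle\widehat\beta,r\rangle\ge0$ and $|\langle a_k,r\rangle|\le\alpha$ for all $k$. Let $\beta^\circ$ be the point of $\mathcal C_A$ nearest to $\beta^*$. On this event,
$$\|r\|^2\le\langle r,\beta^*\rangle=\langle r,\beta^\circ\rangle+\langle r,\beta^*-\beta^\circ\rangle\le R\alpha+\tfrac12\|r\|^2+\tfrac12\|\beta^*-\beta^\circ\|^2 .$$
Rearranging proves the claim. ∎

**Proof of Theorem 3.2.** Put $\alpha=\varepsilon/(4R)$ and $p=\delta/(T(N+1))$. Train the blocks in order, on disjoint sets of problems.

To train block $t$, condition on $D_1,\dots,D_{t-1}$. On each fresh problem, run the first $t-1$ blocks to obtain $b_t$. Take the hidden state to be the problem together with the observations used so far. By Assumption 3.1, gradients at $b_t$ on unused observations form a source with $G=G(b_t)$ and $w=b_t$. Apply Theorem 4.1 to obtain $D_t$. Again $\Lambda_0=O(\Lambda)$, which gives the resource bounds.

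At block $t$, the test problem is an independent draw from this same source. A union bound shows that, with probability at least $1-\delta$, for all $t$ and $k$,
$$|\langle a_k,G(b_t)-\widehat G_t\rangle|\le\alpha,\qquad |\langle b_t,G(b_t)-\widehat G_t\rangle|\le\alpha. \tag{4}$$

Fix $\beta\in\mathcal C_A\cap\mathbb B$. Projection is nonexpansive and $\|\widehat G_t\|\le1$, so
$$\|b_{t+1}-\beta\|^2\le\|b_t-\beta\|^2-\tfrac2{\sqrt T}\langle\widehat G_t,b_t-\beta\rangle+\tfrac1T .$$
Summing over $t$ gives $\sum_t\langle\widehat G_t,b_t-\beta\rangle\le\sqrt T$. By (4), the left side of (1) is then at most $T^{-1/2}+\alpha+R\alpha\le\varepsilon$.

Part (a) follows from (1), the subgradient inequality and Jensen's inequality. Part (b) follows from (1) and the convexity of $\|\cdot-\beta^*\|^2$. ∎

## C Training Analysis: Proof of Theorem 4.1

We analyze Algorithm 3. For a fixed set $D$, write $\widehat G_D$ for the output of Algorithm 1 on a fresh draw.

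**Step 1: the median estimates.** Fix $D$ with $|D|\le J$, and condition on the hidden state. Let $u\in D\cup\{w\}$. By Chebyshev's inequality, each group mean is within $\lambda$ of $\langle u,G\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\lambda$ with probability at most $\exp(-B/8)$.

Call the draw *valid for $D$* if all these medians are within $\lambda$. This has probability at least $1-f$. On a valid draw, $G$ is feasible in Algorithm 1. Thus $\widehat G_D$ is the projection of $0$ onto a closed convex set containing $G$, and
$$\langle\widehat G_D,G-\widehat G_D\rangle\ge0,\qquad |\langle u,G-\widehat G_D\rangle|\le2\lambda\quad\text{for }u\in D\cup\{w\}. \tag{5}$$
Since $f\le p$ and $2\lambda\le\alpha$, this proves (b).

**Step 2: a potential.** Let $\Phi(D)=\mathbb E\|\widehat G_D\|^2\in[0,1]$. Take $|D|<J$, a unit vector $u$, and $D'=D\cup\{u\}$. Run both denoisers on the same draw.

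If the draw is valid for $D'$, then $\widehat G_{D'}$ is feasible for the program defining $\widehat G_D$. The projection inequality gives
$$\|\widehat G_{D'}\|^2\ge\|\widehat G_D\|^2+\|\widehat G_{D'}-\widehat G_D\|^2 .$$
If in addition $|\langle u,G-\widehat G_D\rangle|>3\lambda$, then (5) for $D'$ gives $\|\widehat G_{D'}-\widehat G_D\|\ge\lambda$. On an invalid draw, the squared norm decreases by at most one. Therefore
$$\Phi(D')-\Phi(D)\ge\lambda^2\,\mathbb P\big(|\langle u,G-\widehat G_D\rangle|>3\lambda\big)-2f. \tag{6}$$

**Step 3: an inaccurate direction forces progress.** Call $D$ *deficient* if some $a\in\mathbb B$ satisfies
$$\mathbb P\big(|\langle a,G-\widehat G_D\rangle|>\alpha\big)>p/2 .$$
Suppose $D_j$ is deficient, and let $e=(G-\widehat G_{D_j})/2\in\mathbb B$. After possibly replacing $a$ by $-a$, the event $E=\{\langle a,e\rangle>\alpha/2\}$ has probability at least $p/4$. In particular, $\|\mathbb E[e\mid E]\|\ge\alpha/2$.

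Since $q$ is even, we may restrict to the event that $E$ occurs for both $e$ and $e'$ and apply Jensen's inequality. This gives
$$\mathbb E\langle e,e'\rangle^q\ge\mathbb P(E)^2\,\|\mathbb E[e\mid E]\|^{2q}\ge(p/4)^2(\alpha/2)^{2q}=\zeta .$$

Enlarge the hidden state to include the first $n_0$ vectors. Given this state, the $z_i$ in Algorithm 3 are independent with mean $e$ and covariance at most $\tau^2I$, so Lemma 4.1 applies. The event $|\langle u,e\rangle|>\theta/4$ is exactly the event in (6), because $3\lambda=\theta/2$. Hence, whether or not $D_j$ is deficient,
$$\mathbb E[\Phi(D_{j+1})-\Phi(D_j)\mid D_j]\ge h\,\mathbf 1\{D_j\text{ is deficient}\}-2f .$$

**Step 4: conclusion.** Sum over $j$ and use $0\le\Phi\le1$ to obtain
$$\frac1J\sum_{j=0}^{J-1}\mathbb P(D_j\text{ is deficient})\le\frac1{Jh}+\frac{2f}h\le\frac p2 .$$
So the returned set is deficient with probability at most $p/2$. If it is not deficient, each fixed $a$ fails with probability at most $p/2$. This proves (a).

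Each draw uses $n_0+2q\lceil v/\tau^2\rceil$ vectors, and there are $Jd^2\zeta^{-O(1)}$ draws. The stated resource bounds follow from (2). ∎

## D Key Lemmas

We work in the setting of Lemma 4.1 and write $M=\mathbb E\,e^{\otimes q}$. Given the hidden state, each noisy copy $z$ satisfies $\mathbb Ezz^\top\preceq(1+\tau^2)I$. Note also that $(1+\tau^2)^{2q}\le2$.

**Lemma D.1** (Compressed moment estimation). *Using $d^2\zeta^{-O(1)}$ draws and $\mathrm{poly}(d,1/\zeta)$ time, one can construct a representation of a tensor $\widehat M$ such that $\|\widehat M-M\|\le\zeta/50$ with probability at least $1/2$. Any contraction $\widehat M[z_1,\dots,z_{q-1}]$ can be computed from this representation in $\mathrm{poly}(d,1/\zeta)$ time.*

*Proof.* Put $r=\lceil(100q/\zeta)^2\rceil$ and $m_0=4qr^4d^2$.

**Construction.** We build maps $Q_l:(\mathbb R^d)^{\otimes l}\to\mathbb R^{r_l}$ with orthonormal rows and $r_l\le r$, starting from $Q_0=1$. For $l=1,\dots,q-1$, define
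$$S_l=Q_{l-1}\otimes I_d,\qquad \psi_l=S_le^{\otimes l},\qquad C_l=\mathbb E\,\psi_l\psi_l^\top .$$
Here $Q_{l-1}$ is held fixed. Since $\|\psi_l\|\le1$, we have $\mathrm{tr}\,C_l\le1$. By conditional independence,
$$S_l(z_1\otimes\dots\otimes z_l)\,\big[S_l(z_{l+1}\otimes\dots\otimes z_{2l})\big]^\top$$
is an unbiased estimate of $C_l$. Let $\widehat C_l$ be its symmetrized average over $m_0$ fresh draws.

Let the rows of $W_l$ be the top $r$ orthonormal eigenvectors of $\widehat C_l$, or all of them if there are fewer than $r$. Set $Q_l=W_lS_l$.

Finally, let $O=\mathbb E\big[e\,(Q_{q-1}e^{\otimes(q-1)})^\top\big]$. Estimate it by the average $\widehat O$ of
$$z_q\,[Q_{q-1}(z_1\otimes\dots\otimes z_{q-1})]^\top$$
over $m_0$ fresh draws. Define $\widehat M$ by
$$\widehat M[z_1,\dots,z_{q-1}]=\widehat O\,Q_{q-1}(z_1\otimes\dots\otimes z_{q-1}).$$

Only the $W_l$ and $\widehat O$ are stored. The vector $\phi_l=Q_l(z_1\otimes\dots\otimes z_l)$ is computed by the recursion $\phi_0=1$, $\phi_l=W_l(\phi_{l-1}\otimes z_l)$. Every intermediate vector has dimension at most $rd$. Since $q\le\log(1/\zeta)$, the resource bounds follow.

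**Sampling error.** Each of the $q$ estimated matrices has at most $(rd)^2$ entries. By (3), each entry of a one-draw estimate has second moment at most $2$. The expected squared Frobenius error of each average is therefore at most $2(rd)^2/m_0$.

By Markov's inequality, each Frobenius error exceeds $1/r$ with probability at most $1/(2q)$. Thus all $q$ errors are at most $1/r$ with probability at least $1/2$. Assume this from now on.

**Truncation error.** Let $P_l=W_l^\top W_l$. For a unit vector $x$ with $P_lx=0$, Weyl's inequality and the trace bound give
$$x^\top C_lx\le\lambda_{r+1}(\widehat C_l)+\frac1r\le\lambda_{r+1}(C_l)+\frac2r\le\frac3r. \tag{7}$$

For random vectors $X,Y$ and any matrix $H$ of Frobenius norm one, Cauchy–Schwarz gives $\mathbb E\,X^\top HY\le(\mathbb E\|H^\top X\|^2\,\mathbb E\|Y\|^2)^{1/2}$. Taking the supremum over $H$ yields
$$\|\mathbb E\,X\otimes Y\|^2\le\|\mathbb E\,XX^\top\|_{\rm op}\,\mathbb E\|Y\|^2. \tag{8}$$

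Put $\Pi_l=Q_l^\top Q_l\otimes I_d^{\otimes(q-l)}$, so that $\Pi_0=I$. Then
$$\Pi_{l-1}-\Pi_l=S_l^\top(I-P_l)S_l\otimes I_d^{\otimes(q-l)} .$$
Since $S_l^\top$ is an isometry, (7) and (8) imply
$$\|(\Pi_{l-1}-\Pi_l)M\|=\big\|\mathbb E\big[(I-P_l)\psi_l\otimes e^{\otimes(q-l)}\big]\big\|\le\sqrt{3/r}.$$
The tensor $\Pi_{q-1}M$ is represented by $OQ_{q-1}$, so $\|\widehat M-\Pi_{q-1}M\|=\|\widehat O-O\|\le1/r$. Altogether,
$$\|\widehat M-M\|\le(q-1)\sqrt{3/r}+1/r\le2q/\sqrt r\le\zeta/50.\qquad∎$$

**Proof of Lemma 4.1.** Construct $\widehat M$ by Lemma D.1. Take one more draw, with hidden vector $e_0$ and noisy copies $z_i$. Return
$$u=\widehat U/\|\widehat U\|,\qquad\text{where }\ \widehat U=\widehat M[z_1,\dots,z_{q-1}].$$
If $\widehat U=0$, return any unit vector. We condition on the event $\|\widehat M-M\|\le\zeta/50$, which has probability at least $1/2$.

**Step 1: a good starting point.** Define
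$$\mu(x)=(\mathbb E\langle x,e\rangle^q)^{1/q},\qquad F=\mathbb E\langle e,e'\rangle^q\ge\zeta .$$
We have $\mathbb E\,\mu(e_0)^q=F$ and $\mu(e_0)\le1$. Hence $\mu(e_0)^q\ge F/2$ with probability at least $F/2\ge\zeta/2$. Condition on a hidden state with this property, and write $\mu=\mu(e_0)$. Then
$$F\le2\mu^q,\qquad \zeta\le2\mu^q,\qquad \theta/\sqrt2\le\mu\le1. \tag{9}$$

**Step 2: sizes of contractions.** For $1\le j\le q$, let
$$M_j=\mathbb E\big[\langle e_0,e\rangle^{q-j}e^{\otimes j}\big].$$
This is $M$ contracted with $e_0$ in all but $j$ slots. By Hölder's inequality and (9),
$$\|M_j\|^2=\mathbb E\big[(\langle e_0,e\rangle\langle e_0,e'\rangle)^{q-j}\langle e,e'\rangle^j\big]\le\mu^{2(q-j)}F^{j/q}\le2\mu^{2q-j}. \tag{10}$$
Put $U=M_1$. Then $\|U\|\ge\langle U,e_0\rangle=\mu^q$.

**Step 3: the effect of noise.** Write $z_i=e_0+\xi_i$ and expand $M[z_1,\dots,z_{q-1}]$ multilinearly. The term with no $\xi_i$ is $U$. Terms with different sets of $\xi_i$ are orthogonal in $L^2$, because the $\xi_i$ are independent and centered. By symmetry of $M$, (3) and (10),
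$$\mathbb E\|M[z_1,\dots,z_{q-1}]-U\|^2\le\sum_{j=1}^{q-1}\binom{q-1}{j}\tau^{2j}\|M_{j+1}\|^2\le2\mu^{2q}\Big[\Big(1+\frac{\tau^2}{\mu^2}\Big)^{q-1}-1\Big].$$
The last step uses $\mu^{-j-1}\le\mu^{-2j}$ for $j\ge1$. By (9), $\tau^2/\mu^2\le1/(500q)$, so the right side is at most $\mu^{2q}/200$.

By (3) and (9), we also have
$$\mathbb E\|(\widehat M-M)[z_1,\dots,z_{q-1}]\|^2\le2(\zeta/50)^2\le\mu^{2q}/200 .$$
Combining the two bounds gives $\mathbb E\|\widehat U-U\|^2\le\mu^{2q}/50\le\|U\|^2/50$. By Markov's inequality, $\|\widehat U-U\|\le\|U\|/2$ with probability at least $1/2$. On that event the angle between $u$ and $U$ is at most $\pi/6$, so
$$\langle u,U\rangle\ge\tfrac{\sqrt3}2\,\mu^q .$$

**Step 4: the tail bound.** By Hölder's inequality,
$$\langle u,U\rangle=\mathbb E\big[\langle u,e\rangle\langle e_0,e\rangle^{q-1}\big]\le\mu(u)\,\mu^{q-1}.$$
Hence $\mu(u)\ge\frac{\sqrt3}2\mu\ge\theta/2$. Since $|\langle u,e\rangle|\le1$,
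$$\mathbb P_e\big(|\langle u,e\rangle|>\theta/4\big)\ge(\theta/2)^q-(\theta/4)^q\ge2^{-q-1}\zeta\ge\zeta^2 .$$
The last inequality uses $\zeta\le16^{-q}$. The three events used above occur together with probability at least $\frac12\cdot\frac\zeta2\cdot\frac12=\frac\zeta8$. ∎

## E Proof of Proposition 5.1

(a) Draw $N$ atoms independently and uniformly from the unit sphere. Let each problem choose one of them uniformly as its parameter.

With probability at least $1-m/N$, the test index does not occur in training. Given this event, $\beta^*$ is uniform on the sphere and independent of the training data. Given also the test observations, its component in the kernel of the design matrix has a symmetric distribution. The expected squared error is therefore at least the expected squared norm of that component, which is $1-n/d$. Averaging over the atoms shows that some fixed dictionary attains the bound.

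(b) Let $\beta^*$ be uniform on the first $N$ coordinate vectors. By the Gaussian channel bound and Jensen's inequality, each observation carries at most
$$\tfrac12\,\mathbb E\log\Big(1+\tfrac1N\sum_{k\le N}x_k^2\Big)\le\tfrac12\log2$$
nats of information about the index. An estimate with squared error below $1/2$ determines the index. Fano's inequality then gives
$$\frac12\le\frac{(n/2+1)\log2}{\log N},$$
which rearranges to $n\ge\log_2N-2$. ∎
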